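# FRACTIONAL INERTIA AND SHARP RESOLVENT PARAMETER CONDITIONS FOR SPLIT NULL POINT AND DEMIMETRIC FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Owolabi, Alakoya and Akinyemi proved strong convergence of a self-adaptive inertial viscosity method for split null point problems with a demimetric fixed point constraint, assuming that the resolvent parameters $\lambda_k$ stay away from zero. We determine how small these parameters may be. The answer depends on an angle $\omega\in[0,\pi/2]$. Every monotone operator has angle $\pi/2$, subdifferentials have angle $0$, and the sum of a subdifferential and an $\omega$-sectorial linear operator has angle $\omega$. For maximal monotone operators of angle $\omega$, we construct a method with inertia of fractional order that converges strongly whenever
$$\sum_k\lambda_k^{\pi/(2\pi-2\omega)}=\infty .$$
The other assumptions, including consistency and demiclosedness, are no stronger than theirs. The method contains theirs and can be run without knowing the operator norm, the demimetric constant or $\omega$. In infinite dimensions the condition is sharp for every $\omega$. If the series converges, each deterministic method based on these resolvents fails for some affine operator of angle $\omega$. In separable spaces, no randomized method then succeeds on the whole class with probability bounded away from zero.

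**Keywords.** Demimetric mappings; Fractional inertia; Resolvent parameters; Sectorial operators; Split null point problem.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25, 65K15.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $A^*$. For $i=1,2$, let $B_i:H_i\to2^{H_i}$ be maximal monotone, with resolvents $J^{B_i}_\lambda=(I+\lambda B_i)^{-1}$. The Split Null Point Problem (SNPP) asks for a point of
$$\Omega=\{x\in B_1^{-1}0:\ Ax\in B_2^{-1}0\}.$$
It covers split feasibility, split minimization and split equilibrium problems. Given also a mapping $T:H_1\to H_1$ with fixed point set $F(T)$, we seek a point of $\Gamma=F(T)\cap\Omega$.

Byrne et al. [4] treated the SNPP by the iteration
$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big)$$
and by an anchored variant. Jailoka and Suantai [7] added a demicontractive fixed point constraint. In both papers the admissible step sizes depend on $\|A\|$.

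Mewomo et al. [11] removed this dependence with a self-adaptive step $\gamma_n$, of the kind introduced in [9]. For a demimetric mapping $T$ and a contraction $f$, they studied
$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=J^{B_1}_{\lambda_n}\big(w_n+\gamma_nA^*(J^{B_2}_{\lambda_n}-I)Aw_n\big),\\
x_{n+1}=\alpha_nf(w_n)+\beta_ny_n+\xi_n\big((1-\sigma_n)y_n+\sigma_nTy_n\big).
\end{cases}\tag{1.1}
$$
Their main result [11, Theorem 4.1] gives strong convergence to $\hat x=P_\Gamma f(\hat x)$ when $\Gamma\neq\emptyset$, $I-T$ is demiclosed at zero, the weights satisfy standard conditions, and
$$\liminf_{n\to\infty}\lambda_n>0.\tag{1.2}$$

Condition (1.2) is a real restriction, since a resolvent is often cheap to evaluate only for small parameters. For a single operator, Brézis and Lions [3] proved weak convergence of the proximal point algorithm when $\sum\lambda_n^2=\infty$, and for subdifferentials when $\sum\lambda_n=\infty$. Güler [6] obtained convergence of function values for an accelerated method when $\sum\sqrt{\lambda_n}=\infty$. Jang, Das Gupta and Ryu [8] gave finite-horizon lower bounds on function values for prescribed proximal parameters.

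The closest result for split problems that we know is due to Sulaver [16]. There the parameter $\lambda_n$ of an equilibrium resolvent in a viscosity iteration may vanish if $\alpha_n=o(\lambda_n^2)$, or if $\alpha_n=o(\lambda_n)$ for convex potentials and some related classes. Exceptional indices of finite total weight are allowed. These conditions are sharp for that iteration, and they force $\sum\lambda_n^2=\infty$ and $\sum\lambda_n=\infty$, respectively.

We ask which parameter sequences allow the problem to be solved by any method at all. The answer is a continuous scale of conditions, indexed by the angle $\omega$ of Definition 2.2. Put
$$r(\omega)=\frac{\pi}{2\pi-2\omega}\in\Big[\frac12,1\Big].$$

- **Sufficiency (Theorem 4.1).** If $B_1,B_2$ have angle $\omega$, then (1.2) can be replaced by $\sum_k\lambda_k^{r(\omega)}=\infty$, with no further assumption. To achieve this we replace each resolvent in (1.1) by a finite *sweep* of resolvent steps with inertia of fractional order. The two operators may have different angles and different parameter sequences. Under (1.2) we recover [11, Theorem 4.1].
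- **Necessity (Theorem 5.1).** In infinite dimensions, if the series converges, no deterministic resolvent method solves all problems of angle $\omega$, or even all affine ones. In separable spaces, randomization does not restore solvability of the whole class.

| Maximal monotone operators | Angle | Condition | $\lambda_k=k^{-s}$ is admissible for |
|---|---|---|---|
| subdifferentials | $0$ | $\sum\lambda_k^{1/2}=\infty$ | $s\le2$ |
| for example $L+\partial g$, with $L$ linear and $\omega$-sectorial | $\omega$ | $\sum\lambda_k^{r(\omega)}=\infty$ | $s\le2-2\omega/\pi$ |
| all | $\pi/2$ | $\sum\lambda_k=\infty$ | $s\le1$ |

Several ingredients come from earlier work. The link between cyclic monotonicity and sectors is due to Asplund [1], and matrix inequalities for monotone maps were used by Willems and Brockett [19]. Our sweep matrix is, up to a constant, the piecewise constant Galerkin matrix of a fractional derivative; compare [10]. The final half-space projection follows an idea of Solodov and Svaiter [15], and Lemma 4.1(ii) is a discrete relative of the comparison between resolvents and semigroups in [13]. The lower bounds use resisting oracles [12], made insensitive to small coordinates as in [20]. The exponent $r(\omega)$ is that of the Blaschke condition for the exterior of a sector, familiar from rational approximation with prescribed poles [18]. Our proofs do not use that theory.

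Section 2 introduces the angle and collects the tools. Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 proves sharpness. Section 6 gives applications, and Section 7 concludes.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection onto a nonempty closed convex set $C$, $N_C$ for its normal cone, and $G(B)$ for the graph of $B$.

We use the following facts from [2]. If $B$ is maximal monotone, then $J_\lambda^B$ is nonexpansive, $F(J_\lambda^B)=B^{-1}0$ is closed and convex, and $I-J_\lambda^B$ is demiclosed at zero. Maximal monotonicity is preserved by inversion and by adding a continuous monotone map defined on all of $H$. A maximal monotone operator that is strongly monotone has exactly one zero.

A mapping $T:H\to H$ with $F(T)\ne\emptyset$ is *$\psi$-demimetric* [17], where $\psi<1$, if
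$$2\langle x-p,x-Tx\rangle\ge(1-\psi)\|x-Tx\|^2\qquad(x\in H,\ p\in F(T)).\tag{2.1}$$
A point $p$ satisfying this inequality for all $x$ is a fixed point, as the choice $x=p$ shows. Hence $F(T)$ is closed and convex. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

**Lemma 2.1** ([21]). *Let $e_n\ge0$ satisfy $e_{n+1}\le(1-c_n)e_n+c_nb_n+\varepsilon_n$, where $c_n\in(0,1)$, $\sum c_n=\infty$, $\limsup b_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $e_n\to0$.*

**Definition 2.1.** For $\omega\in[0,\pi/2]$, let $\mathbb S_\omega=\{\rho e^{\mathrm it}:\rho\ge0,\ |t|\le\omega\}$. A bilinear form $\mathfrak a$ on a real vector space is *$\omega$-sectorial* if
$$\mathfrak a(y,y)+\mathfrak a(y',y')+\mathrm i\big(\mathfrak a(y,y')-\mathfrak a(y',y)\big)\in\mathbb S_\omega\quad\text{for all }y,y'.$$
A linear operator $L$ is $\omega$-sectorial if the form $\langle Ly,y'\rangle$ on its domain is. For a real square matrix $M$, this means that $\sum_{i,j}M_{ij}\bar\zeta_i\zeta_j\in\mathbb S_\omega$ for all complex vectors $\zeta$.

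**Definition 2.2.** A real square matrix is a *Laplacian* if its off-diagonal entries are nonpositive and all its row and column sums vanish. An operator $B:H\to2^H$ *has angle* $\omega$ if
$$\sum_{i,j}M_{ij}\langle v_i,y_j\rangle\ge0\tag{2.2}$$
for every finite family $(y_i,v_i)\in G(B)$ and every $(\pi/2-\omega)$-sectorial Laplacian $M$ of the corresponding size.

An operator of angle $\omega$ also has every larger angle. The next result shows that this scale joins cyclic monotonicity to monotonicity.

**Proposition 2.1.** *Let $\omega\in[0,\pi/2]$.*

(i) *Let $V$ be a linear subspace of $H$, let $\mathfrak a$ be an $\omega$-sectorial form on $V$, and let $\varphi:V\to(-\infty,+\infty]$. Define $By=\emptyset$ for $y\notin\operatorname{dom}\varphi$, and otherwise*
$$By=\{v\in H:\ \langle v,y'-y\rangle\le\mathfrak a(y,y'-y)+\varphi(y')-\varphi(y)\ \text{ for all }y'\in V\}.\tag{2.3}$$
*Then $B$ has angle $\omega$. In particular, $L+\partial g$ has angle $\omega$ when $L$ is linear and $\omega$-sectorial and $g$ is proper and convex.*

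(ii) *An operator has angle $\pi/2$ if and only if it is monotone. It has angle $0$ if and only if it is cyclically monotone.*

(iii) *Having angle $\omega$ is preserved by sums, inversion and translations of the graph.*

*Proof.* (i) Let $M$ be as in Definition 2.2, and put $W_{ij}=\mathfrak a(y_i,y_j)$. Since $M$ is a Laplacian, (2.3) gives
$$\sum_{i,j}M_{ij}\langle v_i,y_j\rangle=\sum_{i\ne j}M_{ij}\langle v_i,y_j-y_i\rangle\ge\sum_{i\neq j}M_{ij}\big(W_{ij}-W_{ii}+\varphi(y_j)-\varphi(y_i)\big)=\sum_{i,j}M_{ij}W_{ij}.$$
The matrix $W$ is $\omega$-sectorial. Denote symmetric and skew parts by the subscripts $s$ and $a$. The Hermitian matrices
$$\sin\omega\,W_s+\mathrm i\cos\omega\,W_a\qquad\text{and}\qquad\cos\omega\,M_s+\mathrm i\sin\omega\,M_a$$
are positive semidefinite. The trace of their product is therefore nonnegative, and it equals $\sin\omega\cos\omega\sum M_{ij}W_{ij}$. This settles the case $0<\omega<\pi/2$.

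If $\omega\in\{0,\pi/2\}$, one of $W,M$ is symmetric, so $\sum M_{ij}W_{ij}=\operatorname{tr}(M_sW_s)\ge0$. Finally, the graph of $L+\partial g$ is contained in that of an operator of the form (2.3).

(ii) The $0$-sectorial Laplacians are the symmetric ones. For these, the left side of (2.2) equals $\sum_{i<j}(-M_{ij})\langle v_i-v_j,y_i-y_j\rangle$, which proves the first assertion.

If $\Pi$ is a cyclic permutation matrix, then $I-\Pi$ is a $\pi/2$-sectorial Laplacian. So angle $0$ implies cyclic monotonicity. Conversely, a cyclically monotone graph lies in the graph of a subdifferential [14], and (i) applies.

(iii) The left side of (2.2) is additive in the $v_i$. It is unchanged by translations, because the row and column sums vanish. Inversion replaces $M$ by its transpose, which is again a $(\pi/2-\omega)$-sectorial Laplacian. □

The algorithm and the lower bounds both rest on the following classical property of power kernels. Put $t_+^\kappa=t^\kappa$ for $t>0$ and $t_+^\kappa=0$ for $t\le0$, also when $\kappa=0$.

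**Lemma 2.2.** *Let $\kappa\in[0,1]$, and let $\chi$ be a compactly supported complex measure on $\mathbb R$ with total mass zero. Then*
$$-\iint(t-t')_+^\kappa\,d\bar\chi(t)\,d\chi(t')\in\mathbb S_{(1-\kappa)\pi/2}.$$

*Proof.* Let $0<\kappa<1$. There is $C_\kappa>0$ such that $z^\kappa=C_\kappa\int_0^\infty(1-e^{-\xi z})\xi^{-1-\kappa}d\xi$ for $\operatorname{Re}z\ge0$. Since $\chi$ has mass zero, Fubini's theorem gives
$$-\iint\big(\pm\mathrm i(t-t')\big)^\kappa d\bar\chi(t)\,d\chi(t')=C_\kappa\int_0^\infty\Big|\int e^{\pm\mathrm i\xi t}d\chi(t)\Big|^2\frac{d\xi}{\xi^{1+\kappa}}\ge0 .$$
Put $\phi=(1-\kappa)\pi/2$. Checking the two signs of $t$ shows that
$$2\sin(\pi\kappa)\,t_+^\kappa=e^{-\mathrm i\phi}(\mathrm it)^\kappa+e^{\mathrm i\phi}(-\mathrm it)^\kappa .$$
So the quantity in the statement is a nonnegative combination of $e^{\mathrm i\phi}$ and $e^{-\mathrm i\phi}$. The cases $\kappa=0$ and $\kappa=1$ follow by dominated convergence. □

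## 3. THE ALGORITHM

We first define the sweep that replaces a resolvent. Fix an *order* $\nu\in[0,1]$. For $S,S'\ge0$, put $D(S,S')=0$ if $S\le S'$. For $S>S'$, put
$$D(S,S')=\begin{cases}\big(S^{1/(1-\nu)}-S'^{\,1/(1-\nu)}\big)^{1-\nu},&\nu<1,\\ S,&\nu=1.\end{cases}$$
The second line is the limit of the first as $\nu\uparrow1$. The inequality $S^\rho-S'^\rho\ge S^{\rho-1}(S-S')$, valid for $\rho\ge1$, gives
$$S-S'\le S^\nu(S-S')^{1-\nu}\le D(S,S')\le S\qquad(S>S').\tag{3.1}$$

**Procedure 3.1 (sweep of order $\nu$).** The data are a maximal monotone operator $B$, a point $x$, a number $\ell>0$, and positive parameters $t_1,t_2,\dots$. Set $S_0=0$ and $z_0=x$. For $j=1,2,\dots$, perform (a) and (b).

**(a)** Let $S_j>S_{j-1}$ solve $(S_j-S_{j-1})^2=t_jD(S_j,S_{j-1})$. Put $a_j=S_j-S_{j-1}$ and, for $k\le j$,
$$M_{jk}=D(S_j,S_{k-1})-D(S_{j-1},S_{k-1})-D(S_j,S_k)+D(S_{j-1},S_k).\tag{3.2}$$
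In particular, $M_{jj}=a_j^2/t_j$.

**(b)** Compute
$$q_j=\frac1{M_{jj}}\Big(a_jz_{j-1}-\sum_{k<j}M_{jk}y_k\Big),\qquad y_j=J^B_{t_j}q_j,\qquad v_j=\frac{q_j-y_j}{t_j},\qquad z_j=z_{j-1}-a_jv_j .$$

Stop at the first index $m$ with $S_m\ge\ell$. Let $j^*$ be the first index in $\{1,\dots,m\}$ that maximizes $\|z_j-x\|$. Put $\varrho=\|z_{j^*}-x\|$ and $Q=\sum_{j\le j^*}\|z_j-z_{j-1}\|^2$. Return $Rx=x$ if $\varrho=0$, and otherwise
$$Rx=x+\frac{\varrho^2+Q}{2\varrho^2}\,(z_{j^*}-x).$$

For $\nu=0$, steps (a) and (b) are the proximal point algorithm. For $\nu=1$, they are a form of Güler's accelerated method [6]. For $0<\nu<1$, each $q_j$ depends on all earlier points $y_k$ of the sweep, and these must be stored.

Throughout the rest of this section and in Section 4, we assume the following.

**(S)** $A:H_1\to H_2$ is bounded and linear. For $i=1,2$, $B_i$ is maximal monotone and has angle $\omega_i\in[0,\pi/2]$. The mapping $T:H_1\to H_1$ is $\psi$-demimetric, and $I-T$ is demiclosed at zero. The mapping $f:H_1\to H_1$ is a $\mu$-contraction, and $\Gamma\ne\emptyset$.

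By Proposition 2.1(ii), the choice $\omega_i=\pi/2$ places no restriction on $B_i$. Let $\{\lambda^{(i)}_k\}$ be the positive parameters available for $B_i$, and put
$$\mathcal N_i=\Big\{\nu\in[0,1]:\ \sum_k\big(\lambda_k^{(i)}\big)^{1/(1+\nu)}=\infty\Big\}.$$
The control parameters satisfy the following conditions.

**(D1)** $\sum_k(\lambda_k^{(i)})^{r(\omega_i)}=\infty$ for $i=1,2$. Equivalently, $1-2\omega_i/\pi\in\mathcal N_i$.

**(D2)** $\nu_n^{(i)}\in\mathcal N_i$ for all $n$, and $\nu^{(i)}_n\le1-2\omega_i/\pi$ for all large $n$.

**(D3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\delta_n>0$ and $\delta_n/\alpha_n\to0$.

**(D4)** $\tau_n\in(0,2)$ and $\rho_n>0$ for all $n$, $\rho_n<1-\psi$ for all large $n$, and
$$\frac{\alpha_n}{\tau_n(2-\tau_n)}\to0,\qquad\frac{\alpha_n}{\rho_n(1-\psi-\rho_n)}\to0 .$$

Fix any $\ell>0$. Let $R_n^{(i)}$ be the sweep of order $\nu_n^{(i)}$ for $B_i$ that uses, in their given order, the terms of $\{\lambda_k^{(i)}\}$ not used by earlier sweeps. Thus the $k$th evaluation of a resolvent of $B_i$ has parameter exactly $\lambda_k^{(i)}$.

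**Algorithm 3.1.**

**Step 0.** Choose $x_0,x_1\in H_1$ and set $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Compute $g_n=Aw_n-R^{(2)}_nAw_n$ and $u_n=w_n-\gamma_nA^*g_n$, where
$$\gamma_n=\begin{cases}\tau_n\|g_n\|^2/\|A^*g_n\|^2,&A^*g_n\ne0,\\0,&\text{otherwise.}\end{cases}$$

**Step 3.** Compute $u_n'=R_n^{(1)}u_n$ and $u_n''=(1-\rho_n)u_n'+\rho_nTu_n'$.

**Step 4.** Put $x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)u_n''$. Increase $n$ by one and go to Step 1.

**Remark 3.1.** If $t_1\ge\ell$, then $S_1=t_1$, $m=1$ and $Rx=J_{t_1}^Bx$, whatever the order. Under (1.2) we may take $\ell=\inf\lambda_n$, and every sweep is then a single resolvent. Algorithm 3.1 becomes (1.1), with $\rho_n=\xi_n\sigma_n/(1-\alpha_n)$. Here we use $\alpha_n+\beta_n+\xi_n=1$, as the proofs in [11] do.

The conditions $0<a\le\sigma_n\le1-\psi$ and $\beta_n,\xi_n\ge b>0$ of [11] give $ab\le\rho_n\le(1-b)(1-\psi)$. Together with the bounds $0<c\le\tau_n\le d<2$ of [11], this implies (D4). Hence Theorem 4.1 below contains [11, Theorem 4.1].

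**Remark 3.2.** If $\omega_i$ is known, one may take $\nu_n^{(i)}=1-2\omega_i/\pi$. Otherwise, take $\nu_n^{(i)}=\min\mathcal N_i$ when this minimum exists, and any sequence in $\mathcal N_i$ decreasing to $\inf\mathcal N_i$ when it does not. This choice depends only on the resolvent parameters, and it satisfies (D2) whenever (D1) holds.

Likewise, $\alpha_n=1/(n+1)$, $\delta_n=\alpha_n^2$, $\tau_n=1$ and $\rho_n=n^{-1/2}$ satisfy (D3) and (D4) for every $\psi<1$. So none of $\|A\|$, $\psi$, $\omega_1$, $\omega_2$ needs to be known.

**Lemma 3.1.** *In Procedure 3.1, each $S_j$ exists and is unique. With $r=1/(1+\nu)$, we have*
$$S_j^r\ge r\sum_{k\le j}t_k^r.\tag{3.3}$$
*Consequently, under* (D2), *every sweep in Algorithm 3.1 ends after finitely many steps.*

*Proof.* Fix $S'\ge0$. The function $S\mapsto(S-S')^2/D(S,S')$ is continuous on $(S',\infty)$. By (3.1), it tends to $0$ and $\infty$ at the two ends. It is strictly increasing, because $\partial_S\log D(S,S')\le1/(S-S')$. This gives existence and uniqueness.

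By (3.1), $a_j^2\ge t_jS_j^\nu a_j^{1-\nu}$, that is, $a_j\ge t_j^rS_j^{1-r}$. Concavity then yields
$$S_j^r-S_{j-1}^r\ge rS_j^{r-1}a_j\ge rt_j^r.$$
Summing proves (3.3). □

In particular, a sweep with constant parameter $\lambda$ uses at most $1+2(\ell/\lambda)^{1/(1+\nu)}$ resolvents.

## 4. CONVERGENCE ANALYSIS

We begin with the property of sweeps on which the proof depends. A sweep need not approximate $J_\ell^B$. It is enough that it separates $x$ from the zeros of $B$ and controls the residual of $J_\ell^B$.

**Lemma 4.1.** *Let $B$ be maximal monotone of angle $\omega$, and let $R$ be a terminating sweep of order $\nu\le1-2\omega/\pi$. Then, for every $x$,*

(i) $\langle x-Rx,x-p\rangle\ge\|x-Rx\|^2$ *for all* $p\in B^{-1}0$;

(ii) $\|x-J_\ell^Bx\|\le4\|x-Rx\|$.

*Proof.* Fix $N\le m$, and consider $M=(M_{jk})_{1\le j,k\le N}$. Formula (3.2) gives $M_{jk}=0$ for $k>j$. By telescoping, the $j$th row sum is $a_j>0$, and the $k$th column sum is $D(S_N,S_{k-1})-D(S_N,S_k)\ge0$.

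Suppose first that $\nu<1$. Put $\xi_j=S_j^{1/(1-\nu)}$, so that $D(S_j,S_k)=(\xi_j-\xi_k)_+^{1-\nu}$. Concavity of $t^{1-\nu}$ gives $M_{jk}\le0$ for $k<j$. Let $\chi_j$ be the unit mass at $\xi_{j-1}$ minus the unit mass at $\xi_j$. Then
$$M_{jk}=-\iint(t-t')_+^{1-\nu}\,d\chi_j(t)\,d\chi_k(t').$$
By Lemma 2.2, $M$ is $\nu\pi/2$-sectorial. Both conclusions extend to $\nu=1$ by letting $\nu\uparrow1$ with the numbers $S_j$ fixed.

Add to $M$ a row and a column with index $0$, chosen so that all row and column sums vanish. The result is a Laplacian. Its quadratic form at $\zeta$ is that of $M$ at $(\zeta_j-\zeta_0)_{j\ge1}$. It is therefore $(\pi/2-\omega)$-sectorial, since $\nu\pi/2\le\pi/2-\omega$.

Let $(p,b)\in G(B)$. We have $v_j\in By_j$, and step (b) gives $\sum_kM_{jk}y_k=a_jz_j$. Applying (2.2) with $(y_0,v_0)=(p,b)$, we obtain
$$0\le\sum_{j,k=1}^NM_{jk}\langle v_j-b,y_k-p\rangle=\sum_{j=1}^Na_j\langle v_j-b,z_j-p\rangle .$$
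Since $a_jv_j=z_{j-1}-z_j$, this can be written as
$$2\sum_{j=1}^Na_j\langle b,z_j-p\rangle\le\|x-p\|^2-\|z_N-p\|^2-\sum_{j=1}^N\|z_j-z_{j-1}\|^2.\tag{4.1}$$

(i) We may assume $\varrho>0$. Taking $b=0$ and $N=j^*$ in (4.1) gives $2\langle x-z_{j^*},x-p\rangle\ge\varrho^2+Q$. Multiplying by $(\varrho^2+Q)/(4\varrho^2)$ proves (i).

(ii) Take $p=J_\ell^Bx$, $b=(x-p)/\ell$ and $N=m$, and put $e=\|x-p\|$. The left side of (4.1) is at least $2S_m(e^2-e\varrho)/\ell$. The right side is at most $2\langle x-z_m,x-p\rangle\le2e\varrho$. Since $S_m\ge\ell$, we get $e\le2\varrho$. Finally, $\|x-Rx\|\ge\varrho/2$. □

Fix $n_0$ such that, for $n\ge n_0$, we have $\rho_n<1-\psi$ and $\nu_n^{(i)}\le1-2\omega_i/\pi$ for $i=1,2$. Put $\eta_n=\|g_n\|^2/\|A^*g_n\|$ if $A^*g_n\neq0$, and $\eta_n=0$ otherwise. Define
$$E_n=\tau_n(2-\tau_n)\eta_n^2+\|u_n-u_n'\|^2+\rho_n(1-\psi-\rho_n)\|u_n'-Tu_n'\|^2 .$$

**Lemma 4.2.** *For $n\ge n_0$ and $p\in\Gamma$,*
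$$\|u_n''-p\|^2\le\|w_n-p\|^2-E_n,\qquad\|u_n-w_n\|=\tau_n\eta_n,\qquad\|g_n\|\le\|A\|\eta_n.\tag{4.2}$$
*Moreover, the sequences $\{x_n\}$, $\{w_n\}$ and $\{u_n''\}$ are bounded.*

*Proof.* Lemma 4.1(i) for $B_2$ gives $\langle A^*g_n,w_n-p\rangle\ge\|g_n\|^2$. Thus $A^*g_n=0$ only if $g_n=0$, and the last two relations in (4.2) follow from the definitions.

Expanding squares, and using in turn this inequality, Lemma 4.1(i) for $B_1$, and (2.1), we obtain
$$
\begin{aligned}
\|u_n-p\|^2&\le\|w_n-p\|^2-\tau_n(2-\tau_n)\eta_n^2,\\
\|u_n'-p\|^2&\le\|u_n-p\|^2-\|u_n-u_n'\|^2,\\
\|u_n''-p\|^2&\le\|u_n'-p\|^2-\rho_n(1-\psi-\rho_n)\|u_n'-Tu_n'\|^2 .
\end{aligned}
$$
Adding them gives the first relation in (4.2).

Since $E_n\ge0$ and $\|w_n-x_n\|\le\delta_n$, we have
$$\|x_{n+1}-p\|\le\big(1-(1-\mu)\alpha_n\big)\|x_n-p\|+\alpha_n\Big(\|f(p)-p\|+\sup_k\frac{\delta_k}{\alpha_k}\Big).$$
By induction, $\{x_n\}$ is bounded. Hence so are $\{w_n\}$ and $\{u_n''\}$. □

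**Theorem 4.1.** *Assume* (S) *and* (D1)–(D4). *Then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique point $\hat x\in\Gamma$ with $\hat x=P_\Gamma f(\hat x)$.*

*Proof.* The set $\Gamma$ is nonempty, closed and convex, so the contraction $P_\Gamma f$ has a unique fixed point $\hat x$. With $h=f(\hat x)-\hat x$, we have $\langle h,p-\hat x\rangle\le0$ for all $p\in\Gamma$. Write
$$x_{n+1}-\hat x=\alpha_n\big(f(w_n)-f(\hat x)\big)+(1-\alpha_n)(u_n''-\hat x)+\alpha_nh .$$
We use the inequality $\|y+z\|^2\le\|y\|^2+2\langle z,y+z\rangle$, the convexity of the squared norm, and (4.2). For $n\ge n_0$, they give
$$\|x_{n+1}-\hat x\|^2\le\big(1-(1-\mu^2)\alpha_n\big)\|w_n-\hat x\|^2-(1-\alpha_n)E_n+2\alpha_n\langle h,x_{n+1}-\hat x\rangle .$$
By boundedness, there is $C>0$ with $\|w_n-\hat x\|^2\le\|x_n-\hat x\|^2+C\delta_n$. Therefore
$$\|x_{n+1}-\hat x\|^2\le\big(1-(1-\mu^2)\alpha_n\big)\|x_n-\hat x\|^2+\alpha_nb_n,$$
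where
$$b_n=2\langle h,x_{n+1}-\hat x\rangle+C\frac{\delta_n}{\alpha_n}-(1-\alpha_n)\frac{E_n}{\alpha_n}.$$
By Lemma 2.1, it suffices to prove $\limsup b_n\le0$.

Suppose that $b_n\ge\varepsilon>0$ along a subsequence. All limits below are taken along it. The first two terms of $b_n$ are bounded, so $E_n=O(\alpha_n)$. Condition (D4) then gives
$$\eta_n\to0,\qquad u_n-u_n'\to0,\qquad u_n'-Tu_n'\to0 .$$
By (4.2), $g_n\to0$ and $u_n-w_n\to0$. Also $u_n''-u_n'\to0$ and $x_{n+1}-u_n''\to0$. After passing to a further subsequence, $w_n$, $u_n$, $u_n'$ and $x_{n+1}$ have a common weak limit $\bar x$, and $Aw_n\rightharpoonup A\bar x$.

Demiclosedness of $I-T$ gives $\bar x\in F(T)$. By Lemma 4.1(ii),
$$\|u_n-J_\ell^{B_1}u_n\|\le4\|u_n-u_n'\|\to0,\qquad\|Aw_n-J_\ell^{B_2}Aw_n\|\le4\|g_n\|\to0 .$$
The parameter $\ell$ is fixed, so demiclosedness gives $\bar x\in B_1^{-1}0$ and $A\bar x\in B_2^{-1}0$. Hence $\bar x\in\Gamma$. Along the subsequence we obtain $\limsup b_n\le2\langle h,\bar x-\hat x\rangle\le0$, which is a contradiction. □

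## 5. SHARPNESS OF THE PARAMETER CONDITION

We now show that (D1) cannot be weakened by changing the algorithm.

A *resolvent method with bounds* $\{\lambda_k\}$ interacts with an unknown maximal monotone operator $B$ on $H$ as follows. At call $k$, it chooses $q^k\in H$ and $t_k\in(0,\lambda_k]$ as functions of the earlier answers. It then receives $y^k=J^B_{t_k}q^k$. Its *output* is a point of $H$ that may depend on the entire infinite sequence of answers. For example, the output may be the weak limit of its iterates when that limit exists.

There is no restriction on memory, and queries need not lie in the span of earlier answers. In a *randomized* method, all these functions also depend on a random seed and are assumed measurable.

**Theorem 5.1.** *Let $H$ be infinite-dimensional, let $\omega\in[0,\pi/2]$, and suppose that $\sum_k\lambda_k^{r(\omega)}<\infty$.*

(i) *For every deterministic resolvent method with bounds $\{\lambda_k\}$, there is a maximal monotone operator of angle $\omega$ that has exactly one zero and for which the output is not that zero. It can be chosen as the inverse of a continuous affine map with $\omega$-sectorial linear part.*

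(ii) *Let $H$ be separable and $\eta>0$. For every randomized resolvent method with bounds $\{\lambda_k\}$, there is a maximal monotone, strongly monotone operator of angle $\omega$ whose zero is output with probability at most $\eta$.*

Both parts use the following construction.

**Lemma 5.1.** *Let $t_k>0$ and $\sum t_k^{r(\omega)}<\infty$. There are $s,d\in\ell^2$ with positive coordinates, and a bounded upper triangular matrix $U$ on $\ell^2$ with $U_{kk}=t_k$, such that the operator*
$$Kv=\langle s,v\rangle d-Uv$$
*is $\omega$-sectorial. The numbers $s_k$ and $U_{jk}$, for $j\le k$, depend only on $\omega$ and $t_1,\dots,t_k$.*

*Proof.* Put $\nu=1-2\omega/\pi$ and
$$h_k=\big((\nu+1)(\nu+2)t_k\big)^{1/(1+\nu)},\qquad s_k=\sqrt{h_k}.$$
Since $1/(1+\nu)=r(\omega)$, the sum $\Lambda=\sum h_k$ is finite. Divide $[0,\Lambda)$ into consecutive intervals of lengths $h_1,h_2,\dots$, and let $\chi_k$ be the uniform probability measure on the $k$th interval. Define
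$$U_{jk}=s_js_k\iint(t'-t)_+^\nu\,d\chi_j(t)\,d\chi_k(t'),\qquad d_j=s_j\int(\Lambda-t)^\nu\,d\chi_j(t).$$
Then $U_{jk}=0$ for $j>k$, and
$$U_{kk}=\frac{h_k^{1+\nu}}{(\nu+1)(\nu+2)}=t_k .$$
Also $0\le U_{jk}\le\Lambda^\nu s_js_k$ and $0<d_j\le\Lambda^\nu s_j$. So $U$ is Hilbert–Schmidt and $d\in\ell^2$.

Let $\tilde\chi_k$ be $\chi_k$ minus the unit mass at $\Lambda$. This measure has total mass zero, and
$$K_{jk}=d_js_k-U_{jk}=-s_js_k\iint(t'-t)_+^\nu\,d\tilde\chi_j(t)\,d\tilde\chi_k(t').$$
Apply Lemma 2.2, noting that sectors are invariant under conjugation and that $(1-\nu)\pi/2=\omega$. It shows that every finite section of $K$ is $\omega$-sectorial. By continuity, so is $K$. □

*Proof of Theorem 5.1.* In both parts we construct an orthonormal sequence $\{e_k\}$ and identify its closed span $X$ with $\ell^2$. We write $x_j=\langle x,e_j\rangle$ and $X_k=\operatorname{span}\{e_1,\dots,e_k\}$, and we extend $K$ and $U$ by zero on $X^\perp$. Note that $UX_k\subset X_k$. If $v\in X_k$ and $\langle s,v\rangle=1$, then
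$$Kv-d=-Uv\in X_k,\qquad(Uv)_k=U_{kk}v_k.\tag{5.1}$$
In particular, $-U$ is monotone on the affine set $Y_k=\{v\in X_k:\langle s,v\rangle=1\}$.

**(i)** We generate the answers inductively. Once the method has chosen $(q^k,t_k)$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $q^1,\dots,q^k$.

The numbers $t_1,\dots,t_k$ determine $Y_k$ and the restriction of $U$ to $X_k$. Lemma 5.1 applies to any admissible continuation of these numbers, for example $t_j=\lambda_j$ for $j>k$. Hence $v\mapsto t_kv-Uv$ is strongly monotone on $Y_k$. So there are a unique $\hat v\in Y_k$ and a real number $m$ with
$$t_k\hat v-U\hat v-P_{X_k}q^k=m\,P_{X_k}s .$$
The $k$th coordinate of the left side vanishes, by (5.1) and $q^k\perp e_k$. Therefore $m=0$. Put
$$v^k=\hat v+\frac{q^k-P_{X_k}q^k}{1+t_k},\qquad y^k=q^k-t_kv^k=-U\hat v+\frac{q^k-P_{X_k}q^k}{1+t_k},$$
and give $y^k$ as the answer.

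Since $t_k\le\lambda_k$, Lemma 5.1 applies to the whole sequence $\{t_k\}$. For $c\in\{0,1\}$, define
$$F_c(v)=Kv-d+c\big(\langle s,v\rangle-1\big)s+P_{X^\perp}v,\qquad B_c=F_c^{-1}.$$
The linear part of $F_c$ is bounded and $\omega$-sectorial. So $B_c$ is maximal monotone, and it has angle $\omega$ by Proposition 2.1.

Since $q^k\perp e_j$ for all $j\ge k$, the vector $q^k-P_{X_k}q^k$ lies in $X^\perp$. Hence $\langle s,v^k\rangle=1$, and (5.1) gives $F_c(v^k)=y^k$. Thus $y^k=J^{B_c}_{t_k}q^k$ for both values of $c$, and the method has the same output for $B_0$ and $B_1$. However, the only zero of $B_c$ is $F_c(0)=-d-cs$. The output is therefore wrong for at least one of the two operators.

**(ii)** Apply Lemma 5.1 to the sequence $\{\lambda_k\}$ itself, so that $U_{kk}=\lambda_k$. Fix $\epsilon>0$ with $\epsilon\|s\|(\|d\|+2\|s\|)<1$. For an orthonormal sequence $\{e_k\}$ to be chosen later and for $c\in[0,1]$, put
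$$\Delta=\{v\in X:\ v_j\ge0\text{ for all }j,\ \langle s,v\rangle\le1\},\qquad b_c=\sum_j(c+2\cdot3^{-j})s_je_j,$$
$$B_c=\big(K-d-b_c+N_\Delta\big)^{-1}+\epsilon I .$$
The operator $B_c$ is maximal monotone and strongly monotone. It has angle $\omega$ by Proposition 2.1.

*The zeros are distinct.* Let $p_c$ be the zero of $B_c$, and put $v=-\epsilon p_c$. Then $v\in\Delta$ and
$$\langle v/\epsilon+Kv-d-b_c,\ v'-v\rangle\ge0\qquad(v'\in\Delta).$$
Taking $v'=0$ gives $\|v\|\le\epsilon\|d+b_c\|\le\epsilon(\|d\|+2\|s\|)$, so $\langle s,v\rangle<1$. Also $v\ne0$, since otherwise the inequality fails for $v'=e_1/s_1$. Hence $\langle s,v\rangle>0$. Taking $v'=(1\pm h)v$ for small $h>0$ gives
$$\|v\|^2/\epsilon+\langle Kv-d-b_0,v\rangle=c\langle s,v\rangle .$$
So $p_c$ determines $c$.

*Queries with small tails do not reveal $c$.* For $q\in H$ and $t\in(0,\lambda_k]$, put $q'=q/(1+t\epsilon)$ and $t'=t/(1+t\epsilon)$. By the definition of $B_c$, we have $J_t^{B_c}q=q'-t'v$, where $v$ is the unique point of $\Delta$ with
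$$\langle t'v+Kv-d-b_c-q',\ v'-v\rangle\ge0\qquad(v'\in\Delta).\tag{5.2}$$

Let $\hat v$ solve the same variational inequality on the simplex $\Delta\cap Y_k$, whose vertices are $e_j/s_j$ for $j\le k$. The functional $\langle b_c-b_0,\cdot\rangle=c\langle s,\cdot\rangle$ is constant on this simplex, so $\hat v$ does not depend on $c$. Thus
$$\Phi_k(q,t)=q'-t'\hat v$$
is a continuous function of $(q,t)$ that depends neither on $c$ nor on the vectors $e_j$ with $j>k$. We claim that
$$|q_j|\le3^{-j}s_j\ \text{ for all }j\ge k\quad\Longrightarrow\quad J_t^{B_c}q=\Phi_k(q,t).\tag{5.3}$$

To prove this, put $Z=t'\hat v-U\hat v-b_c-q'$ and $m=\min_{j\le k}Z_j/s_j$. By (5.1), $Z$ is the first vector in the inner product (5.2) at $v=\hat v$. The point $\hat v$ minimizes $\langle Z,\cdot\rangle$ over the simplex, so $\langle Z,\hat v\rangle=m$. Since $t'\le\lambda_k$ and $\hat v_k\ge0$,
$$m\le\frac{Z_k}{s_k}=\frac{(t'-\lambda_k)\hat v_k}{s_k}-c-2\cdot3^{-k}-\frac{q'_k}{s_k}\le-c-3^{-k}<0 .$$
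For $j>k$,
$$\frac{Z_j}{s_j}=-c-2\cdot3^{-j}-\frac{q_j'}{s_j}\ge-c-3^{1-j}\ge-c-3^{-k}\ge m .$$
Therefore $\langle Z,v'\rangle\ge m\langle s,v'\rangle\ge m$ for every $v'\in\Delta$. So $\hat v$ solves (5.2), which proves (5.3).

*Choice of the vectors $e_k$.* Consider the auxiliary run in which call $k$ is answered by $\Phi_k(q^k,t_k)$. Once $e_1,\dots,e_{k-1}$ are fixed, the random queries $q^1,\dots,q^k$ of this run are defined. Their inner products with a fixed orthonormal sequence tend to zero for every seed, and hence in probability. So we can choose a previously unused member $e_k$ of that sequence with
$$\mathbb P\Big(\max_{i\le k}|\langle q^i,e_k\rangle|>3^{-k}s_k\Big)\le2^{-k}\eta .$$
This choice does not depend on the seed.

Outside an event of probability at most $\eta$, the hypothesis of (5.3) holds at every call. For such seeds, induction shows that the true run for $B_c$ equals the auxiliary run, for every $c\in[0,1]$.

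Let $o$ be the output of the auxiliary run. The uncountably many events $\{o=p_c\}$ are disjoint, so one of them has probability zero. For that $c$, the true output equals $p_c$ with probability at most $\eta$. □

**Corollary 5.1.** *Let $H_1=H_2$ be infinite-dimensional, and fix $\omega_1,\omega_2\in[0,\pi/2]$. Consider deterministic methods that access $B_i$ only through resolvents, the $k$th of which has parameter at most $\lambda_k^{(i)}$. The following are equivalent:*

(a) *condition* (D1) *holds;*

(b) *some such method converges strongly to $\hat x$ for every problem satisfying* (S);

(c) *some such method converges weakly to a point of $\Gamma$ for every problem satisfying* (S).

*If the space is separable and* (D1) *fails, then no randomized method of this kind achieves* (c) *with probability bounded away from zero over these problems.*

*Proof.* Theorem 4.1 and Remark 3.2 show that (a) implies (b), and (b) clearly implies (c). Suppose that (D1) fails for the index $i$. Take $A=T=I$ and $f\equiv0$, and let the other monotone operator be zero. Then $\Gamma=B_i^{-1}0$, and the method is a resolvent method for $B_i$. Apply Theorem 5.1, with the weak limit of the iterates as output. □

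**Example 5.1.** Scheme (1.1) cannot reach these thresholds by a choice of weights; compare [16, Example 5.3]. Let $H_1=H_2=\mathbb R$, $A=T=B_1=I$, $B_2=0$ and $f\equiv1$, so that $\Gamma=\{0\}$. Then (1.1) reads
$$x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\lambda_n}\,w_n .$$
Under (D3) the iterates are bounded, and
$$|x_{n+1}-1|\le(1-\alpha_n)|x_n-1|+\delta_n+\lambda_n|w_n| .$$
If $\sum\lambda_n<\infty$, Lemma 2.1 gives $x_n\to1\notin\Gamma$. Both operators have angle $0$, so Algorithm 3.1 converges to $0$ even for $\lambda_n=n^{-2}$.

## 6. APPLICATION

In this section, $A$, $T$ and $f$ are as in (S), and (D2)–(D4) are assumed.

### 6.1. Split minimization problem

**Corollary 6.1.** *Let $f_i:H_i\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and suppose that*
$$\Gamma=\{x\in F(T)\cap\operatorname{Argmin}f_1:\ Ax\in\operatorname{Argmin}f_2\}\ne\emptyset .$$
*If $\sum_k(\lambda_k^{(i)})^{1/2}=\infty$ for $i=1,2$, then Algorithm 3.1, with $B_i=\partial f_i$ and $\omega_i=0$, converges strongly to $\hat x=P_\Gamma f(\hat x)$.*

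*Proof.* Each $\partial f_i$ is maximal monotone and has angle $0$, and its zeros are the minimizers of $f_i$. Apply Theorem 4.1. □

The maximal monotone operators of angle $0$ are exactly the subdifferentials of such functions, by Proposition 2.1(ii) and [14]. So Corollary 5.1 shows that the square root condition is sharp for split minimization in infinite dimensions.

### 6.2. Split equilibrium problem

For $i=1,2$, let $V_i$ be a Hilbert space continuously embedded in $H_i$. Let $\mathfrak a_i$ be a continuous $\omega_i$-sectorial form on $V_i$ such that $\mathfrak a_i(y,y)+\|y\|_{H_i}^2$ is coercive on $V_i$. Let $\varphi_i$ be proper, convex and lower semicontinuous on $V_i$. On $\operatorname{dom}\varphi_i$, consider the bifunction
$$\mathcal G_i(y,y')=\mathfrak a_i(y,y'-y)+\varphi_i(y')-\varphi_i(y).$$
Write $EP(\mathcal G_i)$ for the set of $y\in\operatorname{dom}\varphi_i$ with $\mathcal G_i(y,y')\ge0$ for all $y'\in\operatorname{dom}\varphi_i$.

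**Corollary 6.2.** *Suppose that*
$$\Gamma=\{x\in F(T)\cap EP(\mathcal G_1):Ax\in EP(\mathcal G_2)\}\ne\emptyset$$
*and that* (D1) *holds. Then Algorithm 3.1, with $B_i$ defined from $\mathfrak a_i$ and $\varphi_i$ by* (2.3), *converges strongly to $\hat x=P_\Gamma f(\hat x)$.*

*Proof.* By Proposition 2.1(i), $B_i$ has angle $\omega_i$, and $B_i^{-1}0=EP(\mathcal G_i)$. A variational inequality with a continuous coercive form and a proper convex lower semicontinuous function is solvable for every continuous linear right-hand side [5, Chapter I, Theorem 4.1]. Hence $I+B_i$ is onto, and $B_i$ is maximal monotone by Minty's theorem. Apply Theorem 4.1. □

**Example 6.1.** Let $O\subset\mathbb R^2$ be bounded and open, $H=L^2(O)$ and $V=H_0^1(O)$. For a measurable function $\kappa$ with $|\kappa|\le1$, put
$$\mathfrak a(y,y')=\int_O\big(\nabla y\cdot\nabla y'+\kappa\,(\partial_1y\,\partial_2y'-\partial_2y\,\partial_1y')\big).$$
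Then $|\mathfrak a(y,y')-\mathfrak a(y',y)|\le\mathfrak a(y,y)+\mathfrak a(y',y')$, so the form is $\pi/4$-sectorial. If $\varphi$ is the indicator function of a nonempty closed convex obstacle set, we obtain a nonsymmetric obstacle problem. Since $r(\pi/4)=2/3$, the summable parameters $\lambda_k=k^{-3/2}$ are admissible for it.

## 7. CONCLUSION

For maximal monotone operators of angle $\omega$, the lower bound on the resolvent parameters in [11, Theorem 4.1] can be replaced by $\sum\lambda_k^{\pi/(2\pi-2\omega)}=\infty$, once resolvents are replaced by sweeps with fractional inertia. In infinite dimensions, no method can work under a weaker condition on the whole class. This necessity does not concern individual operators or finite-dimensional spaces. We have not determined whether the intermediate exponents can be attained with bounded memory.

## REFERENCES

[1] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1 (1970), 1–9.

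[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[3] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978), 329–345.

[4] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759–775.

[5] R. Glowinski, Numerical Methods for Nonlinear Variational Problems, Springer, New York, 1984.

[6] O. Güler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992), 649–664.

[7] P. Jailoka, S. Suantai, Split null point problems and fixed point problems for demicontractive multivalued mappings, Mediterr. J. Math. 15 (2018), 204.

[8] U. Jang, S. Das Gupta, E.K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704.

[9] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), 085004.

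[10] W. McLean, K. Mustapha, Convergence analysis of a discontinuous Galerkin method for a sub-diffusion equation, Numer. Algorithms 52 (2009), 69–88.

[11] O.T. Mewomo, A.O.-E. Owolabi, T.O. Alakoya, L. Akinyemi, On split null point and fixed point problems for demimetric mappings, Appl. Set-Valued Anal. Optim. 8 (2026), 337–355.

[12] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[13] A.T. Plant, The differentiability of nonlinear semigroups in uniformly convex spaces, Israel J. Math. 38 (1981), 257–268.

[14] R.T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966), 497–510.

[15] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999), 59–70.

[16] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.

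[17] W. Takahashi, The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal. 24 (2017), 1015–1028.

[18] J.L. Walsh, Interpolation and Approximation by Rational Functions in the Complex Domain, Amer. Math. Soc. Colloq. Publ. 20, 1935.

[19] J.C. Willems, R.W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control 13 (1968), 539–549.

[20] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).

[21] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.
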